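# Monte-Carlo Tree Search by Gap-Adaptive Pruning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the identification of a best move in a game tree with $L$ stochastic leaves. Kaufmann and Koolen showed that about $8H\ln(L/\delta)$ samples suffice, where $H$ is a sum of inverse squared gaps over all leaves. We show that this sum can itself be pruned, on any tree and without knowledge of the gaps. Up to a factor $L^{o(1)}$, it can be replaced by the worst-case cost of randomized alpha-beta search when each leaf is priced at its inverse squared gap. In expectation, $\ln(1/\delta)$ multiplies only the terms of a single certificate, with a constant arbitrarily close to 1. On the complete binary tree, only the $O(L^{0.754})$ hardest leaves enter the bound, and only $O(\sqrt L)$ of them pay for the confidence level. We prove nearly matching lower bounds for symmetric gap profiles.

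## 1 Introduction

A player who evaluates the leaves of a game tree by noisy play-outs can save samples in two ways. The first is statistical: a leaf that lies behind a clearly bad move needs only a rough estimate. Kaufmann and Koolen [11] quantified this with a gap for each leaf. The second is combinatorial: once a move is refuted, the other replies to it need not be examined. With exact leaves and random move ordering, this saves a power of the number of leaves [18, 20].

The two savings are hard to combine. The gap of a leaf depends on the values of all its ancestors, and these depend on the subtrees that pruning is meant to skip. This paper gives an algorithm that obtains both.

### 1.1 The model

We use the setting of [11, 21]. A known tree $\mathcal T$ has MAX and MIN internal nodes and a set $\mathcal L$ of $L\ge2$ leaves. The root $s_0$ is a MAX node, and its children are called *moves*. Every internal node has at least two children, which loses no generality. Node types need not alternate. We write $\mathcal C(s)$ for the children of $s$, $\mathcal L_s$ for the leaves below $s$, and $[s,u]$ for the path from $s$ to a descendant $u$, endpoints included.

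Leaf $\ell$ returns independent samples from a distribution on $[0,1]$ with unknown mean $\mu_\ell$. Let $V_s$ be the minimax value of $s$, let $V^*=V_{s_0}$, and let $\Delta_*$ be the difference between the two largest move values. Fix $\epsilon\in[0,1]$ and $\delta\in(0,1)$, and assume that
$$G:=\Delta_*+\epsilon>0 .$$
An algorithm is $(\epsilon,\delta)$-correct if, with probability at least $1-\delta$, it stops and recommends a move of value at least $V^*-\epsilon$. Its number of samples is $\tau$. Throughout, $R=1+\log_2L$, and $C$ is a universal constant that may change from line to line.

**Related work.** Teraoka et al. [21] gave the first guarantees in this model, using eliminations. Let $\Delta_\ell$ be the largest difference between consecutive values on $[s_0,\ell]$. The main theorem of [11] states that UGapE-MCTS satisfies, with probability $1-\delta$ and up to iterated-logarithm terms,
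$$\tau\le 8H\ln\frac L\delta,\qquad H=\sum_{\ell\in\mathcal L}\frac1{(\Delta_\ell\vee\Delta_*\vee\epsilon)^2}.\tag{1}$$
Huang et al. [8] replaced $\Delta_\ell$ by the span of the values on the path, and used proof sets in lower bounds. Recent work treats fixed budgets at depth two [13], two-fidelity oracles [2] and quantum oracles [7]. When only leaves can be sampled, these bounds still involve every leaf. Another line of work seeks optimality as $\delta\to0$ on a fixed instance [3, 6, 12], including for a thresholding variant [14].

For exact Boolean leaves, Snir [20] and Saks and Wigderson [18] analysed depth-first search in random order, and Santha [17] extended the lower bound of [18] to bounded error. Noisy queries are studied in [1, 4, 16]. These results do not concern adaptation to unknown path gaps.

**Our contribution.** We replace the $\ell_1$ norm in (1) by a smaller *pruning norm*, at the cost of a factor $L^{o(1)}$ that does not depend on the depth (Theorem 3). To our knowledge this is the first gap-dependent guarantee for classical sampling in this model that can be sublinear in $L$.

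The main new step is a multiscale test whose cost is controlled by this norm (Lemma 4). Several ingredients are borrowed: random ordering and its cost recursion [18], threshold tests [15], coarse-to-fine elimination [21], heavy paths [19], and the separation of exploration from verification [9].

## 2 The Prune-MCTS algorithm

The algorithm searches for a certificate that some move is good, then checks it on fresh samples. The search accesses the tree only through threshold queries.

### 2.1 Threshold queries and screening

A *query* is a triple $(s,\theta,\eta)$ consisting of a node, a threshold and a precision. The answer 1 is *valid* if $V_s\ge\theta-\eta$, and the answer 0 is valid if $V_s\le\theta+\eta$. Validity is preserved by taking OR at MAX nodes and AND at MIN nodes. The *cutting bit* $\chi(u)$ is 1 at a MAX node and 0 at a MIN node.

At each internal node, fix a child with the most leaves. Following these children from $s$ down to a leaf gives the *spine* of $s$. The *fringe* $F(s)$ consists of that leaf and of all children of spine nodes that are not on the spine. Thus $F(s)=\{s\}$ for a leaf. Put $r(s)=1+\lfloor\log_2|\mathcal L_s|\rfloor\le R$. If $s$ is internal, then $r(f)\le r(s)-1$ for every $f\in F(s)$.

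*Screening $s$ around $\theta$* consists of passes that *settle* spine and fringe nodes with a bit. Initially none is settled. Such a node $u$ is *live* as long as no node of $[s,u]$ is settled. A pass with radius $t$ and precision $\eta$ has three steps.

1. For each live $f\in F(s)$, obtain answers $y_f^\pm$ to the queries $(f,\theta\pm t,\eta)$.
2. Compute $y_u^\pm$ at the live internal spine nodes, bottom-up, by OR and AND. A settled child contributes its bit.
3. Settle each node that was live at the start of the pass with bit 1 if $y_u^+=1$. Otherwise, settle it with bit 0 if $y_u^-=0$.

**Proposition 1.** Suppose that all answers are valid and that $t-\eta$ is nonnegative and nonincreasing over the passes. After a pass with parameters $(t,\eta)$:

- nodes settled with bit 1 satisfy $V_u\ge\theta+(t-\eta)$;
- nodes settled with bit 0 satisfy $V_u\le\theta-(t-\eta)$;
- live nodes satisfy $|V_u-\theta|\le t+\eta$.

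The proof is in Appendix A.

### 2.2 A multiscale test

To answer a query $(s,\theta,\eta)$ with risk $\alpha\in(0,1)$, set
$$K=\Big\lceil\sqrt{\ln L/\ln(33R)}\Big\rceil,\qquad \rho=L^{1/(2K)},\qquad \eta_k=\eta\rho^{K-k}\quad(0\le k\le K),$$
$$\Psi=4R\exp\big(2\sqrt{\ln L\,\ln(33R)}\big),\qquad \Lambda=\ln(L\Psi/\alpha).$$
A *read* of a leaf at level $k$ averages $\lfloor\Lambda/\eta_k^2\rfloor$ fresh samples and answers 1 exactly when the average reaches the threshold. An empty average equals $1/2$.

The procedure Test returns $\mathrm{Test}_K(s,\theta)$, where $\mathrm{Test}_k(s,\theta)$ is defined recursively. Each call has its own screening state and fresh randomness.

1. Screen $s$ around $\theta$ with passes $j=1,\dots,k-1$. Pass $j$ has radius and precision $\eta_j$, and its queries are answered by $\mathrm{Test}_j$.
2. Return $\mathrm{Visit}(s)$, where $\mathrm{Visit}(u)$ follows the first applicable rule:
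   - If $u$ is settled, return its bit.
   - If $u=s$ is a leaf, read it at level $k$.
   - If $u\in F(s)$, return $\mathrm{Test}_k(u,\theta)$.
   - Otherwise, visit the children in uniformly random order. Return $\chi(u)$ as soon as a child returns it, and $1-\chi(u)$ if none does.

Screening prevents fine reads below a node whose value is far from the threshold. It is applied only to the spines that the pruned search enters.

### 2.3 Search and verification

A *$y$-proof set* of $s$ is a set of leaves reached from $s$ by keeping one child at nodes with $\chi=y$ and all children at the other nodes. A 1-proof set $B$ gives $V_s\ge\min_B\mu_\ell$, and a 0-proof set gives $V_s\le\max_B\mu_\ell$. A *certificate* $(b,B^1,B^0)$ consists of a move $b$, a 1-proof set $B^1$ of $b$, and the union $B^0$ of one 0-proof set for each other move.

Fix $\zeta\in(0,1]$, and put $z=\zeta/20$ and $\xi=\zeta/(1000R)$.

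**Locate.** Start with $v=1/2$. For $t=1,\frac12,\frac14,\dots$, run the following stage with $\eta=\xi t$.

1. Ask $(a,\theta,\eta)$ for every move $a$ and every $\theta\in(v+\eta\mathbb Z)\cap[v-2t,v+2t]$. Let $\hat V_a$ be the largest $\theta$ answered 1, or $-\infty$ if there is none.
2. Let $\hat V_{(1)}\ge\hat V_{(2)}$ be the two largest estimates, and let $b$ attain the first. Replace $v$ by their midpoint.
3. If $\hat V_{(1)}-\hat V_{(2)}+\epsilon\ge t/2$, return $b$ with the thresholds $\theta_b=v-\epsilon/2$ and $\theta_a=v+\epsilon/2$ for $a\ne b$.

**Prove$(s,\theta)$.** Let $t_j=2(1-\xi)^j$. Screen $s$ around $\theta$ with passes $j=1,2,\dots$ of radius $t_j$ and precision $\xi t_j$, until $s$ is settled with some bit $y$. A node $u$ settled in pass $j$ receives the margin $d_u=(1-\xi)t_j$.

Keep $s$ and descend its spine. At a kept internal spine node $u$, keep one child settled with bit $y$ if $\chi(u)=y$, and keep all children otherwise. Output the kept leaves with their margins, and call $\mathrm{Prove}(f,\theta)$ on each kept internal fringe node $f$.

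The *search* runs Locate and then $\mathrm{Prove}(a,\theta_a)$ for every move $a$. It outputs a certificate and the numbers
$$m_\ell=d_\ell+\min_{\ell'\in B^1\cup B^0}d_{\ell'}\qquad(\ell\in B^1\cup B^0).$$

**Prune-MCTS.** In round $n=1,2,\dots$, set $\beta_n=\ln(2n^2/\delta)+z^{-2}\ln(L^2/z)$ and proceed as follows.

1. Run the search afresh, answering its $i$-th query by Test with risk $1/(32i^2\beta_n)$. Abandon the round if the search is about to exceed $2^n$ samples, cannot execute an instruction, or does not deliver a certificate with $\sum_\ell m_\ell^{-2}\le2^n$.
2. Draw $N_\ell=\lceil(1+z)^2\beta_n/m_\ell^2\rceil$ fresh samples from each leaf of the certificate, with average $\hat\mu_\ell$. Stop and recommend $b$ if, for all $(\ell,\ell')\in B^1\times B^0$,
$$\hat\mu_\ell-\hat\mu_{\ell'}+\epsilon\ \ge\ x_{\ell\ell'}:=\sqrt{\tfrac{\beta_n}2\big(N_\ell^{-1}+N_{\ell'}^{-1}\big)}.$$

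Every round is finite, since a sufficiently precise query draws at least one sample.

**Voting variant.** For a high-probability bound, run only Locate, with $\zeta=1$, and recommend $b$. Answer the $i$-th query with $J_i=\lceil10\ln(2i^2/\delta)\rceil$ independent copies of Test of risk $1/20$. The copies draw samples in turn until more than $J_i/3$ of them have returned the same bit.

## 3 Analysis of Prune-MCTS

We first prove correctness, then state the sample complexity bound and derive it from two lemmas.

### 3.1 Correctness

**Lemma 2.** Prune-MCTS recommends a move of value less than $V^*-\epsilon$ with probability at most $\delta$.

*Proof.* Condition on the certificate and margins of round $n$. For a fixed pair and $c>0$, Hoeffding's inequality gives, for either sign,
$$\mathbb P\big(\pm[(\hat\mu_\ell-\hat\mu_{\ell'})-(\mu_\ell-\mu_{\ell'})]\ge c\,x_{\ell\ell'}\big)\le e^{-c^2\beta_n}.\tag{2}$$
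If $V_b<V^*-\epsilon$, some pair in $B^1\times B^0$ has $\mu_\ell\le V_b$ and $\mu_{\ell'}\ge V^*$. This pair passes with probability at most $e^{-\beta_n}\le\delta/(2n^2)$. Sum over $n$. ∎

### 3.2 Complexity terms and sample complexity guarantees

We use the span gaps of [8], in the form
$$g_\ell=G\vee\max_{u,u'\in[s_0,\ell]}|V_u-V_{u'}|\ \ge\ \Delta_\ell\vee\Delta_*\vee\epsilon .$$
For nonnegative leaf weights $w$, put $\|w\|_\ell^0=\|w\|_\ell^1=w_\ell$. At an internal node $s$ with cutting bit $\chi$, put
$$\|w\|_s^{1-\chi}=\sum_{c\in\mathcal C(s)}\|w\|_c^{1-\chi},\qquad \|w\|_s^{\chi}=\max_{c\in\mathcal C(s)}\Big(\|w\|_c^{\chi}+\frac12\sum_{c'\ne c}\|w\|_{c'}^{1-\chi}\Big).\tag{3}$$
The superscripts are labels, not powers. Write $\|w\|_s=\max_y\|w\|_s^y$, and call $\|w\|=\|w\|_{s_0}$ the *pruning norm*. Recursion (3) gives the worst-case expected cost of random-order search on exact Boolean leaves with prices $w$. Let $P(w)$ be the largest weight $\sum_{\ell\in B^1\cup B^0}w_\ell$ of a certificate.

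The complexity terms are
$$S=\|g^{-2}\|\qquad\text{and}\qquad P=P(g^{-2}),$$
where operations on vectors act coordinatewise. Both are at most $H$. Finally, let
$$\Phi=R^7\exp\big(2\sqrt{\ln L\,\ln(33R)}\big)=L^{o(1)}.$$

**Theorem 3.** The following hold on every tree and every instance with $G>0$.

(a) Prune-MCTS is $(\epsilon,\delta)$-correct, and
$$\mathbb E[\tau]\le(1+\zeta)\,P\ln\frac1\delta+\frac{C\,\Phi}{\zeta^4}\,S\,\ln\ln\frac{100}{\delta G}.$$

(b) With probability at least $1-\delta$, the voting variant recommends a move of value at least $V^*-\epsilon$ and satisfies
$$\tau\le C\,\Phi\,S\Big(\ln\frac1\delta+\ln\ln\frac{100}G\Big).$$

### 3.3 Comparison with previous work

Part (b) has the form of (1), with $\Phi S$ in place of $H$. One always has $H\ge L$, whereas $S$ can be smaller than $L$ by a power of $L$ (Section 4). Part (a), which is a bound in expectation, also reduces the coefficient of $\ln(1/\delta)$ from $8H$ to $(1+\zeta)P$. The gain by a power of $L$ holds equally against [8], whose bound has a term for every leaf.

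The improvement is not uniform. On trees of bounded depth, $S$ is comparable to $\sum_\ell g_\ell^{-2}$, so the factor $\Phi$ can make (1) better at moderate $\delta$. One can alternate samples between Prune-MCTS and UGapE-MCTS, each with risk $\delta/2$, and follow the first to stop. This keeps both guarantees up to a factor of two.

On a fixed instance with $\delta\to0$, the optimal coefficient of $\ln(1/\delta)$ targeted in [3, 6, 12] can be smaller than $P$. Those algorithms sample every leaf, however, so they cannot be sublinear in $L$.

### 3.4 Proof of Theorem 3

For $\ell\in\mathcal L_s$, let $\Gamma_\ell^{s,\theta}=\max_{u\in[s,\ell]}|V_u-\theta|$. Define the *price* of a query by
$$\pi(s,\theta,\eta)=\big\|(\Gamma^{s,\theta}\vee\eta)^{-2}\big\|_s+\frac{|\mathcal L_s|}{L\eta^2}.$$
The *ideal run* of a procedure uses the same randomness as the real run, but flips the answer of every invalid read. The next two lemmas are proved in Appendices B and C.

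**Lemma 4.** The ideal run of Test returns a valid answer and uses at most $\Psi\Lambda\,\pi(s,\theta,\eta)$ samples in expectation. It flips some read with probability at most $\alpha$.

**Lemma 5.** Suppose that all queries of the search receive valid answers.

(i) The search delivers a certificate with $V_b\ge V^*-\epsilon$ and $m_\ell\ge(1-z)g_\ell$. Moreover, $\mu_\ell-\mu_{\ell'}+\epsilon\ge m_\ell\vee m_{\ell'}$ on $B^1\times B^0$.

(ii) It makes at most $CL^2\xi^{-1}\ln(16/G)$ queries, of total price at most $CR^5\zeta^{-3}S$. The queries of Locate have total price at most $CR^4\zeta^{-3}S$.

**Proof of (a).** Call a round *clean* if its search makes no invalid read. Round $n$ is unclean with probability at most $1/(16\beta_n)$.

Suppose that a clean round reaches verification. By Lemma 5(i), $\mu_\ell-\mu_{\ell'}+\epsilon\ge(1+z)x_{\ell\ell'}$ for every pair. By (2), verification then fails with conditional probability at most $L^2e^{-z^2\beta_n}\le z$. Also, by Lemma 8(a), the ideal search always has
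$$\sum_\ell m_\ell^{-2}\le(1-z)^{-2}P\le4S.$$

Put $Z=\ln(L/\zeta)+\ln\ln(100/(\delta G))$. By Lemma 5(ii), every query in the ideal search of round $n$ has $\Lambda\le C(Z+\ln n)$. Apply Lemma 4 conditionally on the past at each query. The ideal search then uses at most $W(Z+\ln n)$ samples in expectation, where $W=C\Psi R^5\zeta^{-3}S$.

Since $S\le L/G^2$, we have $\ln\ln(WZ)\le CZ$. Hence there is an $n_0$ with $2^{n_0}\le CWZ$ and $\ln n_0\le CZ$ such that
$$2^n\ge16W(Z+\ln n)\ge4S\qquad\text{for all }n\ge n_0.$$
By Markov's inequality, each such round stops the algorithm with probability at least $1-\frac1{16}-\frac1{16}-z>\frac34$. The last round $\nu$ is therefore almost surely finite, with $\mathbb E[2^\nu]\le CWZ$ and $\mathbb E[\ln\nu]\le CZ$. Together with Lemma 2, this gives correctness.

Because $m_\ell\le4$, we have
$$N_\ell\le\big((1+z)^2\beta_n+16\big)m_\ell^{-2}\le2\beta_nm_\ell^{-2}.$$
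Given that round $n$ is run, its search and any unclean verification thus cost at most $2^n+2\beta_n2^n/(16\beta_n)$ samples in expectation. Over all rounds this contributes at most $CWZ$.

A clean verification takes place in round $n$ with probability at most $\mathbb P(\nu=n)/(1-z)$. So clean verifications contribute at most
$$\frac{P}{(1-z)^3}\,\mathbb E\big[(1+z)^2\beta_\nu+16\big]\le(1+\zeta)P\ln\frac1\delta+C\zeta^{-2}ZP.$$
The claim follows from $P\le2S$, $\ln(L/\zeta)\le CR/\zeta$ and $\Psi R^6=4\Phi$.

**Proof of (b).** Call a copy of Test *good* if it makes no invalid read and uses at most $20\Psi\Lambda\pi$ samples. By Lemma 4 and Markov's inequality, a copy is good with probability at least $9/10$. By Hoeffding's inequality, more than $2J_i/3$ copies for query $i$ are good, except with conditional probability $e^{-J_i/10}\le\delta/(2i^2)$.

In that case, good copies cast more than $J_i/3$ votes for some bit, and an invalid bit cannot reach that count. So with probability at least $1-\delta$, every query is answered validly within $20J_i\Psi\Lambda\pi$ samples. Here $\Lambda\le CR$, and Lemma 5(ii) gives
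$$J_i\le C\big(\ln(1/\delta)+R+\ln\ln(100/G)\big).$$
The total price of Locate is at most $CR^4S$, and its move is $\epsilon$-optimal by Lemma 5(i). ∎

## 4 The case of complete trees

**Corollary 6.** Consider the complete alternating $M$-ary tree of depth $D$, and let
$$\lambda_M=\tfrac14\big(M-1+\sqrt{M^2+14M+1}\big).$$
On every instance, $S$ is at most the sum of the $\lceil2\lambda_M^D\rceil$ largest terms of $H$. Likewise, $P$ is at most the sum of the $M^{\lfloor D/2\rfloor}+M^{\lceil D/2\rceil}$ largest terms.

*Proof.* For unit weights, (3) multiplies the vector of non-cutting and cutting costs by $\begin{pmatrix}0&M\\1&(M-1)/2\end{pmatrix}$ at each level. This matrix has eigenvalue $\lambda_M\in[M/2,M]$ with eigenvector $(M/\lambda_M,1)$, so $\|\mathbf 1\|\le2\lambda_M^D$. By Lemma 8(a), $S=\sum_\ell q_\ell g_\ell^{-2}$ for some $q\in[0,1]^{\mathcal L}$ with $\sum_\ell q_\ell\le\|\mathbf 1\|$. This proves the first claim. The second follows by counting the leaves of a certificate. ∎

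For a concrete separation, take $M=2$, $\epsilon=0$ and $L$ large. Choose one leaf below each move, with means $1/2$ and $1/2+L^{-1/4}$. Let every subtree hanging off their two paths have value at most $1/4$ if its parent is MAX, and at least $3/4$ if its parent is MIN. The means inside these subtrees are otherwise arbitrary, and may be very close to $1/2$.

All but two gaps are then of constant order, and the guarantees compare as follows.

| Approach | Order of the guarantee |
|---|---|
| Gap-dependent bounds [8, 11] | $L\ln(L/\delta)$ |
| Random-order search with every read at precision $\Delta_*$ | at least $L^{1.25}$ |
| Theorem 3(a) | $\sqrt L\ln(1/\delta)+L^{0.754}\ln\ln(100/\delta)$ |

Taking the better of the first two guarantees therefore still loses a power of $L$.

## 5 Lower bounds and discussion

We now ask how small a bound in terms of the tree and the gaps can be. Take $\epsilon=0$. A *profile* is a vector $h\in(0,1/8]^{\mathcal L}$ whose minimum is attained below at least two different moves. Every gap vector $g$ has the latter property. Let $\mathcal M(h)$ be the set of Bernoulli instances with $g\ge h$.

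Call a tree *symmetric* if, after contracting nodes with one child, the child subtrees of each node are isomorphic, node types included. Call $h$ symmetric if every nonempty level set $\{\ell:h_\ell\le t\}$ spans a symmetric tree. For example, in a complete alternating tree, each level set may be any product of sets of child indices, one set per depth. The number of distinct gap values is unrestricted.

**Theorem 7.** Let $\delta\le1/4$, and consider an algorithm that is $(0,\delta)$-correct on all Bernoulli instances with a unique best move.

(a) For every profile $h$,
$$\sup_{\mathcal M(h)}\mathbb E[\tau]\ge C^{-1}P(h^{-2})\ln(1/\delta).$$

(b) For every symmetric profile $h$,
$$\sup_{\mathcal M(h)}\mathbb E[\tau]\ge C^{-1}R^{-2}\|h^{-2}\|.$$

The proof is in Appendix D. On $\mathcal M(h)$ we have $P\le P(h^{-2})$ and $S\le\|h^{-2}\|$. The confidence term of Theorem 3(a) is thus minimax optimal up to a constant for every profile. For symmetric profiles, the whole bound is optimal up to $L^{o(1)}$ and the iterated logarithm, even against algorithms that know $h$.

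**Future directions.** We do not claim that the pruning norm is optimal for asymmetric profiles, where non-uniform move orderings can help. The factor $\Phi$ is large, so the gain concerns large trees, and we report no experiments. Whether $\Phi$ can be made polylogarithmic is open.

## A Screening and the pruning norm

**Proof of Proposition 1.** We use induction over the passes. Since $t-\eta$ is nonnegative and nonincreasing, a bit settled earlier is a valid answer to both $(u,\theta+t,\eta)$ and $(u,\theta-t,\eta)$. Hence $y_u^\pm$ is valid for $(u,\theta\pm t,\eta)$ at every node live at the start of the pass. The three claims follow from $y_u^+=1$, from $y_u^-=0$, and from $(y_u^+,y_u^-)=(0,1)$, respectively. ∎

**Lemma 8.** Let $w\ge0$ and $y\in\{0,1\}$.

(a) The map $w\mapsto\|w\|_s^y$ is a maximum of linear forms with coefficients in $[0,1]$. In particular it is monotone, homogeneous and subadditive. Moreover, $\|w\|_s^y\ge\max_{\mathcal L_s}w_\ell$ and $P(w)\le2\|w\|$.

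(b) We have
$$\|w\|_s\le2\|w\|_s^y,\qquad \sum_{c\in\mathcal C(s)}\|w\|_c\le2\|w\|_s,\qquad \sum_{f\in F(s)}\|w\|_f\le4\|w\|_s^y.$$

(c) Let $x$ be a positive vector with minimum $x_0$ on $\mathcal L_s$. Let $t_j=t_0(1-\gamma)^j$ with $0<\gamma\le1/2$. Then
$$\sum_{j:\,t_j\ge x_0/2}\Big(\|(x\vee t_j)^{-2}\|_s+t_j^{-2}\Big)\le\frac{CR}\gamma\|x^{-2}\|_s.$$

*Proof.* (a) The claims about $\|w\|_s^y$ follow by induction from (3). The same induction shows that $\|w\|_s^y$ bounds the weight of every $y$-proof set. A certificate therefore weighs at most $\|w\|_b^1+\sum_{a\ne b}\|w\|_a^0\le2\|w\|_{s_0}^1$.

(b) If the first inequality holds at the children, then (3) gives $\frac12\|w\|_s^{1-\chi}\le\|w\|_s^\chi\le2\|w\|_s^{1-\chi}$. This proves it by induction. The second follows from the first and the formula for $\|w\|_s^{1-\chi}$. For any child $c$ of $u$, we also obtain
$$\|w\|_u^y\ge\|w\|_c^y+\tfrac14\sum_{c'\ne c}\|w\|_{c'}.$$
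Summing down the spine gives the third.

(c) The norms with $t_j\ge x_0\sqrt L$ sum to at most $\sum L/t_j^2\le x_0^{-2}/\gamma$. There are at most $1+\ln(2\sqrt L)/\gamma$ other norms, each at most $\|x^{-2}\|_s$. Finally, $\sum t_j^{-2}\le4x_0^{-2}/\gamma$ and $x_0^{-2}\le\|x^{-2}\|_s$. ∎

## B Proof of Lemma 4

We work with the ideal run. All inductions are lexicographic in $(k,r(s))$.

**Validity.** By induction and Proposition 1, the bits settled in $\mathrm{Test}_k(s,\theta)$ are valid at threshold $\theta$ with precision zero. Visit combines valid answers by OR and AND, so its result is valid with precision $\eta_k$.

**The inductive bound.** Charge $\eta_j^{-2}$ units of work for a read at level $j$. The number of samples is at most $\Lambda$ times the work. Define
$$\kappa_k(x)=\min\{2\eta_0,\ x\vee2\eta_{k-1}\},\qquad w^{k,s,\theta}=\kappa_k(\Gamma^{s,\theta})^{-2},$$
$$A_k=4\rho^2+32R\sum_{1\le j<k}A_j=4\rho^2(1+32R)^{k-1}.$$
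We claim that the work $T$ and the output $Y$ of $\mathrm{Test}_k(s,\theta)$ satisfy
$$\mathbb E[T]\le r(s)\,A_k\,\mathbb E\big[\|w^{k,s,\theta}\|_s^Y\big].\tag{4}$$
Retaining the random label $Y$ avoids losing a constant factor at each spine. Write $w=w^{k,s,\theta}$.

Suppose that $f\in F(s)$ is live after $j-1$ passes, where $1\le j\le k$. Then
$$w^{j,f,\theta}=w^{j,s,\theta}\le w\quad\text{on }\mathcal L_f.\tag{5}$$
For $j=1$, the equality holds because $\kappa_1$ is constant. For $j\ge2$, Proposition 1 places every value on $[s,f]$ within $2\eta_{j-1}$ of $\theta$, so these values do not affect $\kappa_j(\Gamma^{s,\theta})$. The inequality holds because $\kappa_j\ge\kappa_k$.

**Work of the passes.** The function $\kappa_j$ is 1-Lipschitz and at least $2\eta_j$. Moving the threshold by $\eta_j$ therefore multiplies the weights by at most 4. By (5), induction and Lemma 8(b), the expected work of the passes is at most
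$$\sum_{j<k}2\cdot RA_j\cdot4\sum_{f\in F(s)}\|w\|_f\ \le\ (A_k-4\rho^2)\min_y\|w\|_s^y.\tag{6}$$
If $s$ is a leaf and is still live, then $w_s=(2\eta_{k-1})^{-2}$, and its read costs $4\rho^2w_s$. This proves (4) for leaves.

**Work of the visit.** Let $s$ be internal, condition on the screening, and put $A=(r(s)-1)A_k$. We show, bottom-up, that the work $T_u$ and the output $Y_u$ of $\mathrm{Visit}(u)$ satisfy
$$\mathbb E[T_u]\le A\,\mathbb E\big[\|w\|_u^{Y_u}\big].\tag{7}$$
This is trivial at settled nodes. At live fringe nodes it follows from induction and (5) with $j=k$.

Let $u$ be a live internal spine node. Generate the independent pairs $(T_c,Y_c)$ for all its children, and then draw the order. Let $I_c$ indicate that $c$ is reached. It depends only on the order and the other children's outputs, so it is independent of $(T_c,Y_c)$. Hence
$$\mathbb E[T_u]=\sum_c\mathbb E[I_c]\,\mathbb E[T_c]\le A\,\mathbb E\Big[\sum_cI_c\|w\|_c^{Y_c}\Big].$$
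Now condition on all the outputs. If none equals $\chi=\chi(u)$, the inner sum is $\|w\|_u^{1-\chi}$. If $p\ge1$ of them equal $\chi$, each of those children is reached with probability $1/p$, and each other child with probability $1/(p+1)\le1/2$. The conditional mean of the sum is then at most $\|w\|_u^\chi$. This proves (7), and adding (6) proves (4).

**Conclusion.** The choice of $K$ gives $RA_K\le\Psi$. Since $\eta_0=\eta\sqrt L$,
$$w^{K,s,\theta}\le(\Gamma^{s,\theta}\vee\eta)^{-2}+\frac1{L\eta^2}.$$
Together with (4) and Lemma 8(a), this gives the bound on the samples.

Each leaf is read at most $r(s)A_k$ times in $\mathrm{Test}_k(s,\theta)$. Indeed, by induction the passes read it at most $2R\sum_{j<k}A_j\le A_k-1$ times. The visit reads it at most once if $s$ is a leaf, and at most $(r(s)-1)A_k$ times otherwise. So Test makes at most $L\Psi$ reads.

A read without samples has $\eta_j>1$ and is valid. Any other read uses at least $\Lambda/(2\eta_j^2)$ samples, so it is invalid with conditional probability at most $e^{-\Lambda}=\alpha/(L\Psi)$. A union bound completes the proof. ∎

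## C Proof of Lemma 5

All answers are valid in this appendix. Following optimal children down to a leaf shows that $\min_\ell g_\ell=G$ and $\min_\ell\Gamma_\ell^{s,\theta}=|V_s-\theta|$.

**Lemma 9.** Locate runs only stages with $t\ge G/2$, and its total price is at most $CR\xi^{-3}S$. Put $G_\pm=(1\pm40\xi)G/2$. Its thresholds lie in $[-1,2]$ and satisfy
$$V_b-\theta_b\ge G_-,\qquad \theta_a-V_a\ge G_-\ \ (a\ne b),\qquad |V^*-\theta_a|\le G_+\ \ (\text{all }a).$$

*Proof.* Let $V_{(1)}=V^*$ and $V_{(2)}$ be the two best move values. We maintain the invariant that, at the start of a stage, both lie within $t$ of $v$ and $G\le2t$. It holds initially.

Validity gives $\hat V_a\le V_a+\eta$ for every move. For the two best moves, the grid contains a point of $[V_a-2\eta,V_a-\eta)$, where the answer must be 1. Thus
$$V_{(i)}-2\eta\le\hat V_{(i)}\le V_{(i)}+\eta\qquad(i=1,2).$$
The stopping statistic is within $3\eta$ of $G$, and the new $v$ is within $2\eta$ of $(V_{(1)}+V_{(2)})/2$.

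If the stage does not stop, then $G<t/2+3\eta\le t$. Both values are within $G/2+2\eta\le t/2$ of the new $v$, so the invariant persists.

If it stops, then $G\ge t/4$, so $\eta\le4\xi G$. We have $V_b\ge V^*-3\eta$. We also have $V_a\le V_{(2)}+3\eta$ for $a\ne b$: either $V_a\le V_{(2)}$, or $V_a=V^*$ and $V_b\le V_{(2)}$. The first two differences in the statement are therefore at least $G/2-5\eta\ge G_-$. The third is at most $G/2+2\eta\le G_+$. Also $v\in[-2\eta,1+2\eta]$, which gives the range of the thresholds.

Every threshold queried in a stage is within $3t$ of $V^*$. So, on $\mathcal L_a$,
$$g\vee t\le2(\Gamma^{a,\theta}\vee3t)\le(6/\xi)(\Gamma^{a,\theta}\vee\eta).$$
There are at most $1+4/\xi$ thresholds. By Lemma 8(b), the stage has price at most $C\xi^{-3}(\|(g\vee t)^{-2}\|+t^{-2})$. Sum with Lemma 8(c). ∎

**Lemma 10.** Let $\theta\in[-1,2]$, $V_s\ne\theta$ and $y=\mathbf 1\{V_s>\theta\}$. Then $\mathrm{Prove}(s,\theta)$ outputs a $y$-proof set. For each output leaf $\ell$, all values on $[s,\ell]$ lie on the same side of $\theta$, and
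$$(1-\xi)^{3R}\,\Gamma_\ell^{s,\theta}\le d_\ell\le|\mu_\ell-\theta|.$$
The total price is at most $CR^2\xi^{-3}\|(\Gamma^{s,\theta})^{-2}\|_s$.

*Proof.* A node that is live before pass $j$ satisfies
$$|V_u-\theta|\le(1+\xi)t_{j-1}\le(1-\xi)^{-2}t_j\le2t_j.\tag{8}$$
This follows from Proposition 1 for $j\ge2$, and from $t_0=2$ for $j=1$. So $s$ is eventually settled, necessarily with bit $y$.

When a spine node is settled with bit $y$, the OR/AND computation supplies the required children settled with the same bit. For $y=0$, we use here that validity excludes $(y_c^+,y_c^-)=(1,0)$. These children are settled no later than their parent. For kept nodes $u$ and $u'$, with $u'$ equal to or below $u$, Proposition 1 and (8) therefore give
$$|V_{u'}-\theta|\ge d_{u'}\ge d_u\ge(1-\xi)^3|V_u-\theta|.$$
In particular, every kept fringe node $f$ satisfies
$$\Gamma^{f,\theta}\ge(1-\xi)^3\,\Gamma^{s,\theta}\quad\text{on }\mathcal L_f.\tag{9}$$
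The recursion has depth at most $R$, so the claims about the output follow by induction.

Put $w=(\Gamma^{s,\theta})^{-2}$. If $f$ is live before pass $j$, then (8) gives, on $\mathcal L_f$,
$$\Gamma^{s,\theta}\vee t_j\le\Gamma^{f,\theta\pm t_j}+2t_j\le(3/\xi)\big(\Gamma^{f,\theta\pm t_j}\vee\xi t_j\big).$$
By Lemma 8(b), pass $j$ has price at most $C\xi^{-2}(\|(\Gamma^{s,\theta}\vee t_j)^{-2}\|_s+t_j^{-2})$. It is run only if $t_j\ge|V_s-\theta|/2$. By Lemma 8(b,c), the screening of $s$ has price at most $A\|w\|_s^y$, where $A=CR\xi^{-3}$.

By (3), the kept fringe nodes satisfy $\sum_f\|w\|_f^y\le\|w\|_s^y$. Using (9), induction on $r(s)$ bounds the total price by $r(s)(1-\xi)^{-6r(s)}A\|w\|_s^y$. Finally, $(1-\xi)^{-6R}\le2$. ∎

**Proof of Lemma 5.** Lemma 9 gives $V_b\ge\theta_b=\theta_a-\epsilon\ge V_a-\epsilon$ for $a\ne b$. Lemma 10 then shows that the output is a certificate. For $\ell$ below move $a$, write $\Gamma_\ell=\Gamma_\ell^{a,\theta_a}\ge G_-$.

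For a leaf of the certificate, the values on $[a,\ell]$ lie in an interval of length $\Gamma_\ell$ with endpoint $\theta_a$. Since $|V^*-\theta_a|\le G_+$ and $G=G_-+G_+$, we get $g_\ell\le\Gamma_\ell+G_+$. Consequently,
$$m_\ell\ge(1-3R\xi)(\Gamma_\ell+G_-)\ge(1-3R\xi)(1-80\xi)g_\ell\ge(1-z)g_\ell.$$
For $(\ell,\ell')\in B^1\times B^0$, with $\ell'$ below $a$,
$$\mu_\ell-\mu_{\ell'}+\epsilon=(\mu_\ell-\theta_b)+(\theta_a-\mu_{\ell'})\ge d_\ell+d_{\ell'}\ge m_\ell\vee m_{\ell'}.$$
This proves (i).

Every leaf satisfies $g_\ell\le2(\Gamma_\ell\vee G_+)\le3\Gamma_\ell$. The price bounds thus follow from Lemmas 8(b), 9 and 10.

Locate has at most $2+\log_2(1/G)$ stages, each with at most $L(1+4/\xi)$ queries. There are at most $2L$ calls to Prove. By (9), each is at a node with $|V_s-\theta|\ge(1-\xi)^{3R}G_-\ge G/4$. By (8), it makes at most $\xi^{-1}\ln(16/G)$ passes, each with at most $2L$ queries. This proves (ii). ∎

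## D Proof of the lower bounds

### D.1 A family of instances

Let $\ell_0$ minimize $h$, and let $a_0$ be the move above it. Let $A$ be a nonempty set of leaves outside $\mathcal L_{a_0}$. Define the means as follows.

- Set $\mu_{\ell_0}=1/2$.
- On $A$, set $\mu_\ell=1/2\pm2t_\ell$ with $t_\ell\in[h_\ell,1/8]$. Read the sign $+$ as bit 1 and the sign $-$ as bit 0.
- In each maximal subtree that misses $A\cup\{\ell_0\}$, set all means to 0 if its parent is MAX, and to 1 otherwise.

Then $V_{a_0}=1/2$, and $a_0$ is the best move exactly when the AND/OR tree spanned by $A$ evaluates to 0.

Suppose that at most one move has value above $1/2$. Then $\Delta_*\ge2h_{\ell_0}$ and $|V^*-1/2|\le\Delta_*$. It follows that $|\mu_\ell-1/2|\le2g_\ell$ for every leaf, so the instance belongs to $\mathcal M(h)$.

For $t\le1/8$, we will also use
$$\mathrm{kl}\big(\tfrac12+2t,\tfrac12-2t\big)\le\frac{16t^2}{1/4-4t^2}\le86t^2,\tag{10}$$
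where kl is the Bernoulli Kullback–Leibler divergence.

### D.2 Proof of Theorem 7(a)

We use a change of distribution, as in [5, 8, 11]. Take a certificate $(b,B^1,B^0)$ of weight $P(h^{-2})$, and two moves that each contain a minimizer of $h$.

If $B^1$ carries at least a third of the weight, let $a_0$ be one of the two moves that differs from $b$. Take $A=B^1$ with all signs positive. Otherwise, let $a_0$ be the one that carries less of the weight of $B^0$. Take $A=B^0\setminus\mathcal L_{a_0}$ with all signs negative. In both cases $A$ has weight at least $P(h^{-2})/3$. Set $t_\ell=h_\ell$.

The tree spanned by $A$ computes an AND in the first case and an OR in the second. Flipping any one sign therefore changes the unique best move.

Lemma 1 of [10] implies the following. If two instances have different best moves and differ only at leaf $\ell$, then its number of draws $N_\ell(\tau)$ satisfies
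$$\mathbb E[N_\ell(\tau)]\,\mathrm{kl}(\mu_\ell,\mu'_\ell)\ge\mathrm{kl}(\delta,1-\delta)\ge\ln\frac1{2.4\delta}.$$
Apply (10) and sum over $A$. ∎

### D.3 A two-variable inequality

Fix $\gamma\in(0,1/6)$. For $x>0$ define the convex functions
$$\phi(x)=\frac{(1-x)_+^2}{(1-x)_++\gamma},\qquad \psi(x)=x\phi(1/x)=\frac{(x-1)_+^2}{(x-1)_++\gamma x}.$$
For equivalent laws $Q,Q'$ with likelihood ratio $X=dQ'/dQ$, let
$$\mathcal D(Q,Q')=\mathbb E_Q[\phi(X)]\vee\mathbb E_Q[\psi(X)].$$
This divergence is symmetric. As a maximum of $f$-divergences, it is convex and satisfies the data-processing inequality. The bounds $(1-x)_+-\gamma\le\phi(x)\le4(1-\sqrt x)^2/\gamma$, together with $\int(\sqrt{dQ}-\sqrt{dQ'})^2\le\mathrm{KL}(Q,Q')$, give
$$\mathrm{TV}(Q,Q')-\gamma\le\mathcal D(Q,Q')\le\frac4\gamma\mathrm{KL}(Q,Q').\tag{11}$$

**Lemma 11.** Let $Q_1,Q_2,Q_{12}$ be probability laws with positive densities $X,Y,XY$ with respect to $Q_0$. Then
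$$\mathcal D(Q_1,Q_{12})+\mathcal D(Q_2,Q_{12})\ge(1-6\gamma)\max_{i=1,2}\mathcal D(Q_0,Q_i).$$

*Proof.* By symmetry, assume that the maximum is $d=\mathcal D(Q_0,Q_2)$. Let $\Sigma$ be the left side, and take expectations under $Q_0$.

Since $x+\phi(x)\ge1-\gamma$ and $\psi(y)\le y$, we have $x\psi(y)+y\phi(x)\ge(1-\gamma)\psi(y)$. Hence $\Sigma\ge(1-\gamma)\mathbb E[\psi(Y)]$.

Next, for $0<u<1$ and $v>0$,
$$\frac{uv}{u+\gamma}\le\phi(1-u)+2\psi(1+v).\tag{12}$$
For $v\le u$, the first term suffices. For $v>u$, the left side is at most $v^2/(v+\gamma)\le2\psi(1+v)$. We deduce that
$$(1-x)\big(\phi(y)+y-1\big)\le y\phi(x)+\gamma\big[\phi(x)+\phi(y)+2\psi(x)+2\psi(y)\big].$$
Indeed, the left side is positive in only two cases, and (12) applies to both:

- If $x=1-u$ and $y=1+v$, it equals $v\phi(x)+\gamma uv/(u+\gamma)$.
- If $y=1-u$ and $x=1+v$, it equals $\gamma uv/(u+\gamma)$.

Take expectations and use $\mathbb E[(1-X)(Y-1)]=0$. This gives $\mathbb E[\phi(Y)]\le\Sigma+6\gamma d$. Since $d$ is either $\mathbb E[\psi(Y)]$ or $\mathbb E[\phi(Y)]$, the lemma follows. ∎

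### D.4 Proof of Theorem 7(b)

**Reduction to one scale.** Let $h_0=\min h$ and $A_t=\{\ell:h_\ell\le t\}$. We have $h^{-2}\le\sum_t4t^{-2}\mathbf 1_{A_t}$, where $t$ runs over the powers of two in $[h_0,1/8]$. The terms with $t\ge h_0\sqrt L$ have total norm at most $Ch_0^{-2}$, and there are at most $R$ others. The smallest $t$ has $t^{-2}\|\mathbf 1_{A_t}\|\ge h_0^{-2}/4$. So some $t$ satisfies
$$t^{-2}\|\mathbf 1_{A_t}\|\ge\frac{\|h^{-2}\|}{CR}.\tag{13}$$

Use the construction of D.1 with $A=A_t\setminus\mathcal L_{a_0}$ and $t_\ell=t$. Let $U$ be the contracted tree spanned by $A$. It is symmetric and has height at most $R$.

By the first inequality of Lemma 8(b), deleting subtrees of zero weight does not change (3). Contracting nodes with one child does not change it either. Passing from $A_t$ to $A$ removes one of at least two isomorphic root branches. Therefore, with the norm on the left computed in $U$,
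$$\|\mathbf 1\|_U^0\ge\tfrac12\|\mathbf 1_{A_t}\|_{s_0}^0\ge\tfrac14\|\mathbf 1_{A_t}\|.\tag{14}$$

**Hard distributions.** We use the inputs of [18]. At a leaf, $\nu^y$ assigns the bit $y$. At a node with cutting bit $\chi$, the law $\nu^{1-\chi}$ draws all children independently from their laws $\nu^{1-\chi}$. The law $\nu^\chi$ does the same, except that one uniformly chosen child is drawn from its law $\nu^\chi$. All resulting instances lie in $\mathcal M(h)$.

An *experiment* on a node $s$ of $U$ is a randomized adaptive procedure that draws a bounded number of samples below $s$. Let $N$ be that number, and let $Q^y$ be the law of its seed and observations under $\nu^y$. We claim that, if $s$ has height $k$, then
$$\mathbb E_{Q^y}[N]\ge c_k\|\mathbf 1\|_s^y\,\mathcal D(Q^0,Q^1),\qquad c_k=\frac{\gamma(1-6\gamma)^k}{344t^2}.\tag{15}$$
At a leaf this follows from (10), (11) and the chain rule for KL.

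For the inductive step, let $s$ be a MAX node with $M$ children. The MIN case exchanges the two bits. All children have the same norms, which we denote by $r_0$ and $r_1$.

Let $Q_0$, $Q_i$ and $Q_{ij}$ be the laws of the experiment when the children drawn from $\nu^1$ are, respectively, none, child $i$, and children $i$ and $j$. The other children are drawn from $\nu^0$. Likelihoods factor over the children, so
$$\frac{dQ_{ij}}{dQ_0}=\frac{dQ_i}{dQ_0}\,\frac{dQ_j}{dQ_0}.$$
Put $\bar d=\frac1M\sum_i\mathcal D(Q_0,Q_i)$. By convexity, $\bar d\ge\mathcal D(Q^0,Q^1)$.

Simulating all children but one produces an experiment on the remaining child. Induction and data processing therefore give
$$\mathbb E_{Q^0}[N]\ge c_{k-1}Mr_0\bar d,$$
$$\mathbb E_{Q^1}[N]\ge c_{k-1}\Big(r_1\bar d+\frac{r_0}M\sum_{i<j}\big[\mathcal D(Q_i,Q_{ij})+\mathcal D(Q_j,Q_{ij})\big]\Big).$$
Apply Lemma 11, bounding each maximum from below by the average. The last expression is then at least $c_k\big(r_1+\frac{M-1}2r_0\big)\bar d$. Comparison with (3) proves (15).

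**Conclusion.** Take $\gamma=1/(12R)$, so that $(1-6\gamma)^R\ge1/2$. The algorithm, truncated after a large number of samples, is an experiment on $U$ once the other leaves are simulated. By correctness, the event that it recommends $a_0$ shows that $\mathrm{TV}(Q^0,Q^1)\ge2/5$ for a late enough truncation. Thus $\mathcal D(Q^0,Q^1)\ge1/3$ by (11). Combining (13), (14) and (15) gives
$$\sup_{\mathcal M(h)}\mathbb E[\tau]\ge\mathbb E_{Q^0}[N]\ge\frac{\|h^{-2}\|}{CR^2}.\qquad∎$$
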